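\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gd}{\mathcal{G}^\dagger}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\Act}{\mathsf{A}}
\newcommand{\BA}{\mathsf{BA}}
\newcommand{\dy}{\,\mathsf{d}y}
\newcommand{\dmu}{\,\mathsf{d}\mu}

\title{Universality of Neural Operators:\\ A Short Proof by Interpolation on a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kovachki et al.\ proved that neural operators approximate continuous maps between Lebesgue, Sobolev, and continuous function spaces, uniformly on compact sets. They also proved that, for Hilbert space outputs, a target bounded by $M$ has an approximant bounded by $4M$ on the entire input space. We obtain both assertions from one elementary construction. A finite subcover selects finitely many features of the input, and the target is interpolated on the integer lattice in feature space. The argument uses no approximation property, no description of a dual space, and no Stone--Weierstrass theorem. It also lowers $4M$ to $M$, removes the Hilbert space hypothesis, and allows any input space that embeds continuously in $L^1$.
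\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural operators represent maps between function spaces by alternating kernel integration with a pointwise nonlinearity. Their basic theoretical guarantee is the universal approximation theorem of \citet[Theorem 11]{kovachki}. Its original proof rests on fifteen lemmas. These establish the approximation property for each function space, approximate the elements of each dual space by smooth kernels, and assemble the layers. A further argument, specific to Hilbert spaces, bounds the approximant away from the compact set.

We give a proof of the whole theorem that takes about a page and uses none of those lemmas. The saving comes from never reconstructing the input function. The first layer only has to tell apart inputs whose outputs are far from each other.

\subsection{Our Approach}

Let $\Gd$ be the target operator and $K$ the compact set of inputs.

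\paragraph{Separation.}
The pairs $(a,b)\in K\times K$ whose outputs are at distance at least $\eta$ form a compact set. Each such pair is moved more than $2$ apart by a suitable \emph{feature}, a scalar function of one integral $\int\psi a$. By compactness, finitely many features $F=(f_1,\dots,f_J)$ do this for all the pairs.

\paragraph{Interpolation.}
Let $h_k$ be the usual hat function at the lattice point $k\in\Z^J$, and let $a_k$ maximize $h_k\circ F$ on $K$. The support of $h_k$ is a cube of side $2$, so
\begin{equation}
\label{eq:idea}
\sum_k h_k\bigl(F(a)\bigr)\,\Gd(a_k)
\end{equation}
is within $\eta$ of $\Gd(a)$ for $a\in K$. Replacing $h_k$ and $\Gd(a_k)$ by neural networks turns \eqref{eq:idea} into a neural operator.

\paragraph{Boundedness.}
If the features are bounded, then finitely many hat functions cover the image of the whole input space. The sum \eqref{eq:idea} is then a convex combination of values of $\Gd$ for every input, in $K$ or not. This gives the global bound in any norm.

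\subsection{Background and Context}

Two ways of avoiding the approximation property are already known. \citet{oliveira} pass through an injection into a Hilbert space. The literature on ridge functions appeals to the Stone--Weierstrass theorem \citep{sun,stinchcombe,cuchiero,ismailov}. Table~\ref{table:comparison} lists what each route needs in order to reach the theorem. Section~\ref{sec:review} gives details and attributes the ideas that we borrow.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}p{4.4cm}p{3.3cm}p{2.8cm}}
\toprule
Route & Reduction to finite dimension & Input kernels & Global bound\\
\midrule
\citet{kovachki} & Approximation property, via Schauder bases and extension operators & Approximate every functional, space by space & Orthonormalize, then clip\\
\addlinespace
\citet{oliveira} & Banach--Mazur, Kat\v{e}tov, Hahn--Banach, and a partition of unity & Not treated & Not treated\\
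\addlinespace
Ridge functions & Stone--Weierstrass and a partition of unity & Separate points & Needs a further argument\\
\addlinespace
This paper & One finite subcover and hat functions & Separate points & Same construction\\
\bottomrule
\end{tabular}
\caption{Ingredients of the available routes to Theorem~\ref{thm:source}.}
\label{table:comparison}
\end{table}

\section{Approximation Theory}
\label{sec:theory}

Subsection~\ref{sec:nos} recalls the architecture of \citet{kovachki}. Subsection~\ref{sec:theorems} states their theorem and the stronger form that we prove. Appendix~\ref{app:notation} collects notation and standard facts, and the proofs are in Appendices~\ref{app:main} and~\ref{app:bochner}.

\subsection{Neural Operators}
\label{sec:nos}

For $n\in\N_0$, let $\NN_n(\sigma;\R^d,\R^{d'})$ be the set of neural networks of depth $n$,
\[
T_n\circ\sigma\circ T_{n-1}\circ\dots\circ\sigma\circ T_0:\R^d\to\R^{d'}.
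\]
Here the $T_i$ are affine, the widths are arbitrary, and $\sigma$ acts on each component. Depth zero means an affine map. We omit $\R^{d'}$ when $d'=1$. Networks of a given depth include the constants, can be stacked using block matrices, and can be composed with affine maps. Depths add under composition.

For $m\in\N_0$, let $\Act_m$ consist of those $\sigma\in C(\R)$ for which the networks of some fixed depth are dense in $C^m$ on compact subsets of Euclidean space. Let $\Act_0^{\mathrm L}$ consist of those $\sigma\in\Act_0$ that grow at most linearly. Finally, $\BA$ consists of those $\sigma\in\Act_0$ with the following clipping property: given a compact $Q\subset\R^d$, $\epsilon>0$, and $C\ge\operatorname{diam}_2(Q)$, some $\sigma$-network $\beta:\R^d\to\R^d$ satisfies $|\beta(x)-x|_2\le\epsilon$ on $Q$ and $|\beta(x)|_2\le C$ on $\R^d$.

We need only one instance of this property.\footnote{The definition has to be read with a normalization such as $0\in Q$, since it cannot hold for a singleton $Q\neq\{0\}$ with $C=0$. The instance that we use is unaffected.} Taking $Q=[-1,1]$, $\epsilon=1/2$, and $C=2$ gives $\beta(-1)<0<\beta(1)$. Hence, for each $\sigma\in\BA$, there is $r\in\N$ such that
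\begin{equation}
\label{eq:B}
\NN_r(\sigma;\R)\ \text{ contains a bounded, non-constant function.}
\tag{$\mathrm{B}_r$}
\end{equation}
Every uniformly continuous $\sigma\in\Act_0$ satisfies this with $r=1$. Indeed, $t\mapsto\sigma(t+h)-\sigma(t)$ is bounded for each $h$. If it were constant for each $h$, then $\sigma-\sigma(0)$ would be additive and continuous, so $\sigma$ would be affine and not in $\Act_0$.

Let $D\subset\R^d$ and $D'\subset\R^{d'}$ be domains. An \emph{integral layer} acts on vector-valued functions on $D$ by
\[
(Sv)(x)=\int_D\kappa(x,y)v(y)\dy+b(x),\qquad x\in D,
\]
where the matrix $\kappa$ and the vector $b$ are $\sigma_2$-networks. The class $\NO_N=\NO_N(\sigma_1,\sigma_2,\sigma_3;D,D')$ consists of the maps between real-valued functions of the form
\begin{equation}
\label{eq:no}
\G(a)(x)=\int_D\kappa_N(x,y)\,\bigl((S_{N-1}\circ\sigma_1\circ\dots\circ S_2\circ\sigma_1\circ S_1\circ S_0)(a)\bigr)(y)\dy,
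\qquad x\in D',
\end{equation}
where $S_0,\dots,S_{N-1}$ are integral layers of compatible sizes and $\kappa_N$ is a $\sigma_3$-network. There is no activation between $S_0$ and $S_1$, so an element of $\NO_3$ applies $\sigma_1$ once.

\subsection{Approximation Theorems}
\label{sec:theorems}

The spaces are those of \citet[Assumptions 9 and 10]{kovachki}.

\begin{assumption}
\label{ass:in}
The domain $D$ is Lipschitz, and $\A$ is $L^{p_1}(D)$, $W^{m_1,p_1}(D)$, or $C(\bar D)$, where $1\le p_1<\infty$ and $m_1\in\N$.
\end{assumption}

\begin{assumption}
\label{ass:out}
The domain $D'$ is Lipschitz, and $\U$ is $W^{m_2,p_2}(D')$ or $C^{m_2}(\bar D')$, where $1\le p_2<\infty$, $m_2\in\N_0$, and $W^{0,p_2}=L^{p_2}$.
\end{assumption}

In all three theorems below, the activations satisfy
\[
\sigma_1\in\Act_0^{\mathrm L},\qquad\sigma_2\in\Act_0,\qquad\sigma_3\in\Act_{m_2}.
\]

\begin{theorem}[{\citealp[Theorem 11]{kovachki}}]
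\label{thm:source}
Under Assumptions~\ref{ass:in} and~\ref{ass:out}, let $\Gd:\A\to\U$ be continuous, $K\subset\A$ compact, and $0<\epsilon\le1$. Then there are $N\in\N$ and $\G\in\NO_N$ with
\begin{equation}
\label{eq:goal}
\sup_{a\in K}\|\Gd(a)-\G(a)\|_\U\le\epsilon .
\end{equation}
If in addition $\U$ is a Hilbert space, $\sigma_1\in\BA$, and $\|\Gd(a)\|_\U\le M$ on $\A$, then one can also require $\|\G(a)\|_\U\le4M$ on $\A$.
\end{theorem}

Our construction gives the following statement.

\begin{theorem}
\label{thm:main}
Let $\A$ be a Banach space continuously embedded in $L^1(D)$, and let Assumption~\ref{ass:out} hold. Let $K\subset\A$ be compact and non-empty, $\Gd:K\to\U$ continuous, and $\epsilon>0$.
\begin{enumerate}
\item[(i)] Some $\G\in\NO_3$ satisfies \eqref{eq:goal}.
\item[(ii)] If $\sigma_1$ satisfies \eqref{eq:B}, then some $\G\in\NO_{r+3}$ satisfies \eqref{eq:goal} and
\[
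\sup_{a\in\A}\|\G(a)\|_\U\le\max_{a\in K}\|\Gd(a)\|_\U .
\]
\end{enumerate}
In both cases $\G:\A\to\U$ is continuous.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{proof}[Proof of Theorem~\ref{thm:source}]
We may assume that $K$ is non-empty. Since $D$ is bounded, each space in Assumption~\ref{ass:in} embeds continuously in $L^1(D)$. The first assertion is therefore part (i) of Theorem~\ref{thm:main}. The second follows from part (ii), because $\sigma_1\in\BA$ implies \eqref{eq:B} for some $r$.
\end{proof}

The space $C^{m_1}(\bar D)$ also embeds continuously in $L^1(D)$. Thus Theorem~\ref{thm:main} contains Theorem~12 of \citet{kovachki} as well. The architecture of that theorem receives the derivatives of $a$ as extra input channels, and we may assign zero kernels to these channels.

The global bound was introduced in order to prove density in a Bochner norm. \citet{kovachki} carry this out for Hilbert space outputs and ask about Banach spaces. Since part (ii) uses no inner product, the standard truncation argument now covers all of Assumption~\ref{ass:out}.

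\begin{theorem}
\label{thm:bochner}
Let $\A$ be a separable Banach space continuously embedded in $L^1(D)$, let Assumption~\ref{ass:out} hold, and let $\sigma_1$ satisfy \eqref{eq:B}. Let $\mu$ be a Borel probability measure on $\A$ and $1\le p<\infty$. For every $\Gd\in L^p_\mu(\A;\U)$ and $\epsilon>0$, some $\G\in\NO_{r+3}$ satisfies
\[
\|\Gd-\G\|_{L^p_\mu(\A;\U)}\le\epsilon .
\]
\end{theorem}

Appendix~\ref{app:bochner} contains the proof.

\section{Literature Review}
\label{sec:review}

We group the closest earlier work by method.

\paragraph{Encoders and Decoders.}
Approximants built from finitely many measurements, a finite-dimensional network, and a finite output expansion go back to \citet{chen}. Ours have this form too. The realization of such a map as a neural operator with constant hidden functions, which is Step~4 of our proof, is due to \citet{kovachki}. \citet{lanthaler2023} prove universality for an averaging architecture with nonlinear lifting and projection layers, which are absent from \eqref{eq:no}. They use the embedding into $L^1$, as we do, together with a mollification adapted to the boundary. Their Sobolev result assumes that $K$ is bounded in $L^\infty$.

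\paragraph{Partitions of Unity.}
Approximating a map on a compact set by convex combinations of its values is a classical device \citep{leray}. \citet{oliveira}, who credit W.~Johnson for this step, use it on the output side to remove the approximation property from the encoding lemma of \citet{kovachki}. On the input side they inject the span of $K$ into $\ell^2$, extend the resulting map, project, and extend the functionals. These functionals would still have to be replaced by kernels to obtain a neural operator. \citet{zappala} uses partitions of unity on both sides, which gives a nonlinear encoder. We place a fixed partition of unity in feature space. It is defined there from the start, so nothing has to be extended.

\paragraph{Separating Families.}
That separation of points suffices for universality is a known principle. See \citet{sun} and \citet{ismailov} for ridge functions and networks on linear spaces, \citet{stinchcombe} for separating classes of functionals, and \citet{cuchiero} for separating families combined with readouts in a Banach space. These works rely on versions of the Stone--Weierstrass theorem. Applied to the functionals $a\mapsto\int\psi a$ and followed by our Step~4, their method yields the first assertion of Theorem~\ref{thm:source}, and it is the shortest earlier route that we know. Our Steps~1 and~2 replace both the Stone--Weierstrass theorem and the passage from scalar to vector outputs, and they keep the weights convex. The subcover in Step~1 is the textbook argument by which a separating family generates the uniform structure of a compact space.

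\paragraph{Global Bounds.}
\citet{lanthaler2022} and \citet{kovachki} control the approximant outside $K$ by clipping its output coefficients in an orthonormal basis. Appendix~\ref{app:bochner} follows their use of Lusin's theorem. Bounded features have been used before to compactify an input space \citep{stinchcombe,kouritzin}, and \citet{kratsios} study feature maps that preserve universality. Our contribution is to combine bounded features with the interpolant \eqref{eq:idea}, so that the approximation and the global bound come from the same formula.

\section{Conclusions}

The universality of neural operators depends on two properties of the function spaces: integrals against networks separate the inputs, and networks are dense among the outputs. Given these, one finite subcover and multilinear interpolation prove the theorem of \citet{kovachki}, including its global bound.

\subsection{Future Directions}

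The proof is qualitative, like the original. Compactness gives no estimate of the number $J$ of features, and the number of lattice points is exponential in $J$. It would be useful to identify solution operators of PDEs for which few features suffice and $F(K)$ meets few lattice cells.

\appendix

\section{}
\label{app:notation}

Domains are bounded, connected, non-empty open sets, and embeddings are injective. We write $\N_0=\N\cup\{0\}$ and $|z|_\infty=\max_j|z_j|$. The space $C^m(\bar D')$ consists of the functions whose derivatives up to order $m$ are bounded and uniformly continuous on $D'$. For Lipschitz $D'$, these are exactly the restrictions of functions in $C^m(\R^{d'})$ \citep{whitney}.

The proof of Theorem~\ref{thm:main} uses three standard facts. None of them concerns operators.

\begin{enumerate}
\item[(F1)] \emph{If $g\in L^1(D)$ and $\int_D\varphi g\dy=0$ for all $\varphi\in C_c^\infty(D)$, then $g=0$ almost everywhere.}

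This is the fundamental lemma of the calculus of variations \citep[Lemma 3.31]{adams}.

\item[(F2)] \emph{If $\sigma\in\Act_0$, $n\in\N$, and $Q\subset\R^n$ is compact, then $\NN_1(\sigma;\R^n)$ is dense in $C(Q)$.}

Apart from the depth being one, this is the definition of $\Act_0$. Depth one suffices for every continuous non-polynomial $\sigma$ \citep{leshno}. No polynomial belongs to $\Act_0$, because its networks of a fixed depth are polynomials of bounded degree.

\item[(F3)] \emph{If Assumption~\ref{ass:out} holds and $\sigma\in\Act_{m_2}$, then there is $l\in\N$ such that the members of $\NN_l(\sigma;\R^{d'})$ lying in $\U$ are dense in $\U$.}

Restrictions of functions in $C^{m_2}(\R^{d'})$ are dense in $\U$. They exhaust $C^{m_2}(\bar D')$, and for Lebesgue and Sobolev spaces this is the density of smooth functions \citep[Corollary 2.30 and Theorem 3.22]{adams}. By the definition of $\Act_{m_2}$, networks of one fixed depth approximate these restrictions in $C^{m_2}(\bar D')$. Since $D'$ is bounded, they also approximate them in $\U$.
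\end{enumerate}

\section{}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove both parts together.
\begin{itemize}
\item For (i), put $r=0$, $\tau(t)=t$, and $E=K$.
\item For (ii), let $\tau\in\NN_r(\sigma_1;\R)$ be bounded and non-constant, and put $E=\A$.
\end{itemize}
Set $\eta=\epsilon/3$ and $M=\max_{a\in K}\|\Gd(a)\|_\U$. A \emph{feature} is a function $f:\A\to\R$ of the form
\[
f(a)=\lambda\,\tau\Bigl(c+\int_D\psi a\dy\Bigr),\qquad\lambda,c\in\R,\quad\psi\in\NN_1(\sigma_2;\R^d).
\]
Features are continuous, since $\psi$ is bounded on $D$ and $\A$ embeds continuously in $L^1(D)$. Each feature is bounded on $E$: in case (i) because $E$ is compact, and in case (ii) because $\tau$ is bounded.

\medskip\noindent\textbf{Step 1: Separation.}
Fix $s,t\in\R$ with $\tau(s)\ne\tau(t)$, and let $a\ne b$ in $\A$. By (F1), some $\varphi\in C_c^\infty(D)$ has $\int_D\varphi\,(a-b)\dy\ne0$. By (F2), the same holds for some $\psi\in\NN_1(\sigma_2;\R^d)$ uniformly close to $\varphi$ on $\bar D$. Rescale $\psi$ so that $\int_D\psi\,(a-b)\dy=s-t$, and take
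\[
c=t-\int_D\psi b\dy,\qquad\lambda=\frac{3}{\tau(s)-\tau(t)}.
\]
The resulting feature has $f(a)-f(b)=3$. Hence the open sets $\{(a,b):|f(a)-f(b)|>2\}$, one for each feature $f$, cover the compact set
\[
\bigl\{(a,b)\in K\times K:\|\Gd(a)-\Gd(b)\|_\U\ge\eta\bigr\}.
\]
Choose features $f_1,\dots,f_J$, with $J\ge1$, whose open sets still cover it, and put $F=(f_1,\dots,f_J)$. Then, for $a,b\in K$,
\begin{equation}
\label{eq:separation}
|F(a)-F(b)|_\infty\le2\quad\Longrightarrow\quad\|\Gd(a)-\Gd(b)\|_\U<\eta .
\end{equation}

\medskip\noindent\textbf{Step 2: Interpolation.}
Choose $R\in\N$ with $F(E)\subset Q:=[-R,R]^J$. For $k$ in the finite set $I=Q\cap\Z^J$, define
\[
h_k(z)=\prod_{j=1}^J\max\{0,\,1-|z_j-k_j|\},\qquad z\in\R^J .
\]
These functions are non-negative. They sum to one on $Q$, because $\sum_{i=-R}^R\max\{0,1-|x-i|\}=1$ for $x\in[-R,R]$. Let $a_k\in K$ maximize $h_k\circ F$ over $K$, and put
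\[
\cH(a)=\sum_{k\in I}h_k\bigl(F(a)\bigr)\,\Gd(a_k).
\]
For $a\in E$ this is a convex combination of values of $\Gd$ on $K$. If $a\in K$ and $h_k(F(a))>0$, then also $h_k(F(a_k))>0$. In that case $|F(a)-k|_\infty<1$ and $|F(a_k)-k|_\infty<1$, so \eqref{eq:separation} gives $\|\Gd(a)-\Gd(a_k)\|_\U<\eta$. Therefore
\begin{equation}
\label{eq:interpolant}
\|\cH(a)\|_\U\le M\quad\text{for }a\in E,
\qquad
\|\Gd(a)-\cH(a)\|_\U\le\eta\quad\text{for }a\in K.
\end{equation}

\medskip\noindent\textbf{Step 3: Networks.}
By (F3), choose $u_k\in\NN_l(\sigma_3;\R^{d'})$ lying in $\U$ with $\|u_k-\Gd(a_k)\|_\U\le\eta/2$ for each $k\in I$. Then, by (F2), choose $q_k\in\NN_1(\sigma_1;\R^J)$ with $\sum_{k\in I}\|q_k-h_k\|_{C(Q)}\|u_k\|_\U\le\eta/2$. Define continuous maps from $\A$ to $\U$ by
\[
\G_0(a)=\sum_{k\in I}q_k\bigl(F(a)\bigr)\,u_k,\qquad\G=\theta\,\G_0,\qquad\text{where }\theta=\frac{M}{M+\eta}.
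\]
For $a\in E$ the point $z=F(a)$ lies in $Q$, so
\[
\|\G_0(a)-\cH(a)\|_\U\le\sum_{k\in I}|q_k(z)-h_k(z)|\,\|u_k\|_\U+\sum_{k\in I}h_k(z)\,\|u_k-\Gd(a_k)\|_\U\le\eta .
\]
By \eqref{eq:interpolant}, $\|\G_0(a)\|_\U\le M+\eta$ on $E$. Thus, on $E$,
\[
\|\G(a)\|_\U\le M,\qquad\|\G(a)-\G_0(a)\|_\U\le(1-\theta)(M+\eta)=\eta .
\]
In case (ii), the first inequality is the asserted global bound. On $K$, each of $\Gd-\cH$, $\cH-\G_0$, and $\G_0-\G$ has norm at most $\eta=\epsilon/3$. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: Architecture.}
It remains to check that $\G\in\NO_{r+3}$. Let $\lambda_j,c_j,\psi_j$ be the parameters of $f_j$. The map
\[
\Phi(w)=\Bigl(\theta\,q_k\bigl(\lambda_1\tau(c_1+w_1),\dots,\lambda_J\tau(c_J+w_J)\bigr)\Bigr)_{k\in I},\qquad w\in\R^J,
\]
is a $\sigma_1$-network of depth $r+1$. Write $\Phi=T_{r+1}\circ\sigma_1\circ\dots\circ\sigma_1\circ T_0$ with $T_iw=W_iw+b_i$. In \eqref{eq:no}, take $N=r+3$ and
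\begin{align*}
(S_0a)(x)&=\int_D\bigl(\psi_1(y),\dots,\psi_J(y)\bigr)^{\!\top}a(y)\dy,\\
(S_{i+1}v)(x)&=\int_D|D|^{-1}W_i\,v(y)\dy+b_i,\qquad i=0,\dots,r+1,\\
\kappa_N(x,y)&=|D|^{-1}\bigl(u_k(x)\bigr)_{k\in I}\qquad\text{(a row vector).}
\end{align*}
All kernels and biases here are networks with the required activations. The function $S_0a$ is constant, with value $w=(\int_D\psi_ja\dy)_{j=1}^J$, and $S_{i+1}$ acts on constant functions as $T_i$. So \eqref{eq:no} evaluates to $\sum_{k\in I}\Phi_k(w)\,u_k(x)=\G(a)(x)$ for every $a\in\A$.
\end{proof}

\section{}
\label{app:bochner}

We use Lusin's theorem in the following form \citep[Theorems 17.11 and 17.12]{kechris}. Let $\mu$ be a Borel probability measure on a Polish space, and let $g$ be a $\mu$-measurable map into a separable metric space. Then every $\mu$-measurable set $X$ contains compact sets $K$, with $\mu(X\setminus K)$ arbitrarily small, such that $g|_K$ is continuous.

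\begin{proof}[Proof of Theorem~\ref{thm:bochner}]
Put $\delta=\epsilon^p/(1+2^{p+1})$. Choose $M>0$ so that the set $X=\{a\in\A:\|\Gd(a)\|_\U\le M\}$ satisfies
\[
\int_{\A\setminus X}\|\Gd\|_\U^p\dmu\le\delta .
\]
Since $\U$ is separable, there is a compact $K\subset X$ with $\mu(X\setminus K)\le\delta/M^p$ and $\Gd|_K$ continuous. Theorem~\ref{thm:main}(ii) gives a continuous $\G\in\NO_{r+3}$ with $\|\Gd-\G\|_\U^p\le\delta$ on $K$ and $\|\G\|_\U\le M$ on $\A$. (If $K$ is empty, take $\G=0$.) The error $\|\Gd-\G\|_\U$ is at most $2M$ on $X\setminus K$ and at most $2\|\Gd\|_\U$ on $\A\setminus X$. Hence
\[
\int_\A\|\Gd-\G\|_\U^p\dmu\le\delta+(2M)^p\,\frac{\delta}{M^p}+2^p\delta=\epsilon^p .\qedhere
\]
\end{proof}

\end{document}
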